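\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{Perfectly Private Embedding Aggregation\\ with Order-Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated representation learning, each of $N$ clients holds embeddings of a private set of entities and needs, for each of these entities, the average embedding over its owners. The SecEA protocol of Tang, Zhu, Li and Sun tolerates $T<N/2$ colluding clients. It publishes the union of the entity sets, and its communication grows with the size of this union. We allow a coalition to consist of $T$ clients, or of the server and $S\le T$ clients. For every feasible pair, that is, whenever $T+S<N$, we give a perfectly private protocol that also hides the union. After a one-time setup, each client uploads asymptotically at most $8\frac{N-1}{N-T-S}$ symbols per local embedding symbol. We prove that $\frac{N-1}{N-T-S}$ symbols are necessary, for any amount of interaction. For $T=N-1$ and a non-colluding server, a second protocol shows that the optimum lies between $N-1$ and $N+1$.
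\end{abstract}

\section{Introduction}

Federated learning~\cite{mcmahan} lets clients train a model together while their data stay local. In federated representation learning (FRL), the model consists of one embedding vector per entity, such as a node of a knowledge graph~\cite{fede}. A client trains only the embeddings of the entities in its own data. At the end of each training round, it replaces each of them by the average over all clients who own that entity. Both the embeddings and the ownership pattern are sensitive, so the clients must compute these averages without finding out with whom they are averaging.

Tang, Zhu, Li and Sun~\cite{secea} formulated this problem and proposed the SecEA protocol. By their Theorem~1, SecEA computes every average, with computational privacy against the server and statistical privacy against $T<N/2$ clients. The server may not collude with any client, and the union of the entity sets is revealed. If the union has $M$ elements and embeddings have length $d$, then at the largest threshold each client uploads more than $(N-1)Md$ symbols per round, however few entities it owns.

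Stronger privacy alone is available from general multiparty computation. If a coalition consists of $T$ clients, or of the server and $S\le T$ clients, then every function can be computed with perfect privacy when $T+S<N$~\cite{bgw,hm}. We do not claim this feasibility statement as new. Our question is how much communication private embedding aggregation requires. To our knowledge, no converse has been given for it.

In this paper we answer the question within a factor of $8$ for all $N$, $T$ and $S$. Let $R^*$ be the least amortized number of symbols that a client uploads per local embedding symbol. We prove that
\begin{equation}\label{eq:main}
\frac{N-1}{N-T-S}\;\le\; R^*\;\le\; 8\,\frac{N-1}{N-T-S}.
\end{equation}
The upper bound is attained by a protocol that we call PerfEA, in which a coalition learns its own outputs and nothing more. In the range $T<N/2$, $S=0$ covered by SecEA, suppose that each client has at most $s$ entities. A client then uploads fewer than $16sd+4Ns$ symbols per round, whereas $M$ can be as large as $Ns$. For the largest threshold, $T=N-1$ and $S=0$, we also find the leading constant: $N-1\le R^*<N+1$.

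Specifically, PerfEA writes the whole aggregation as multiplication by one secret matrix, which is computed and shared once. Each round then uses the product of Lagrange-coded shares~\cite{fy,lcc} that also underlies SecEA, with masks extracted as in~\cite{dn}. Coded selection matrices prepared offline have been used for sparse aggregation~\cite{topk}. For $T=N-1$ we instead factor the matrix at random, following Kilian~\cite{kilian}, and pass masked data along a chain of clients, as in secure shuffling~\cite{clarion,gzz}. The converse has two steps. We first show that the messages crossing the boundary of a coalition determine its embeddings. This adapts the private-retrieval argument of Damg{\aa}rd, Larsen and Nielsen~\cite{dln}. We then turn the protocol into a secret key agreement and apply the entropy decomposition of Csisz\'ar and Narayan~\cite{cn}, which gives the constant in~\eqref{eq:main}.

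The closest converses are of two kinds. The works~\cite{dln,dls} show that an overhead of order $N$ is unavoidable at the largest threshold for suitably constructed functions, and \cite{dln} also treats smaller thresholds. Our bound concerns the averaging function itself, and its leading constant is attained at $T=N-1$. For plain summation, Yi et al.~\cite{yi} and Sun~\cite{sun} recently found the exact client-to-client cost. It is $\frac{N-1}{N-S}$ per client when the server colludes with $S$ clients. At $S=0$ this equals $1$, while our bound on the same traffic reaches $N-1$. Related protocols address submodel learning through a set union~\cite{wu} and group-by operations on secret-shared tables~\cite{groupby}.

\noindent{\bf Notation.} We write $[m]=\{1,\ldots,m\}$. The server is party $0$. Entropies and message lengths are measured in symbols of the field $\F$.

\section{Problem Formulation}

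There are $N\ge2$ clients, and $\F$ is a field of prime order $q>2N$. Entities come from a public finite universe $\mc U$ with $|\mc U|\ge Ns$, where $s$ is a public bound. Client $n$ holds a set $\mc E_n\subseteq\mc U$ with $|\mc E_n|\le s$ and an embedding $\mb h_{n,e}\in\F^d$ for each $e\in\mc E_n$. As in~\cite{secea}, its output for $e\in\mc E_n$ is
\begin{equation}\label{eq:task}
\mb h_e=\frac{\sum_{v:\,e\in\mc E_v}\mb h_{v,e}}{|\{v:e\in\mc E_v\}|},
\end{equation}
computed in $\F$. The server has no input or output. A protocol is \emph{exact} if it always produces these outputs.

The parties have independent finite private coins and pairwise private channels. A protocol is a finite sequence of messages, each with a prescribed sender, receiver and alphabet. A message is an arbitrary function of its sender's \emph{view} so far, which consists of the sender's input, coins and received messages. If clients can reach each other only through the server, their channels are implemented by one-time pads. Deriving the pads from key exchange, as in~\cite{secea}, makes privacy computational for coalitions that contain the server and leaves it unchanged for the others.

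\noindent{\bf Threat Model.} Fix $1\le T\le N-1$ and $0\le S\le T$, and put
\[
g=N-T-S.
\]
A \emph{coalition} is a set of at most $T$ clients, or the server together with at most $S$ clients. Coalitions are static, follow the protocol, and have unbounded computing power. The coalitions of~\cite{secea} are those with $S=0$.

\noindent{\bf Security Goals.} Consider two inputs to the system that give a coalition the same local inputs and outputs. A protocol is \emph{$\epsilon$-private} if, for every coalition and every such pair, the two distributions of the coalition's joint view are within total variation distance $\epsilon$. It is \emph{perfectly private} if $\epsilon=0$. This includes the entity privacy and embedding privacy of~\cite{secea}. It also protects the union and the sizes $|\mc E_n|$, and it makes no exception for entities owned only by the coalition.

\noindent{\bf Communication Load.} As in~\cite{secea}, we count what the clients send. The \emph{load} of a protocol is the total length of the clients' messages, setup included, divided by $Nsd$. We define $R^*$ as the infimum of the load over all $d$ and all exact, perfectly private protocols.

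Entity sets stay fixed during training. In an exact protocol, the embeddings of later rounds do not depend on the protocol's coins. Hence $\tau$ training rounds form one instance of dimension $\tau d$. We define privacy and load for a whole training run in this way.

\section{PerfEA Protocol}\label{sec:protocol}

Assume $g\ge1$. PerfEA consists of a one-time \emph{private entity alignment}, followed in every round by \emph{embedding sharing} and \emph{aggregation retrieval}. We describe these, then a cheaper variant for $T=N-1$, and then an example.

\subsection{Private Entity Alignment}

Let $L=Ns$, and give each client $s$ of the \emph{slots} $1,\ldots,L$. A client places its entities in its own slots. The label $w_i$ of slot $i$ is the entity placed there. An unused slot receives a dummy label reserved for that slot, and the zero embedding. Let $\mb X\in\F^{L\times d}$ have the embedding of slot $i$ as its $i$th row, and define $\mb P\in\F^{L\times L}$ by
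\begin{equation}\label{eq:P}
P_{ij}=\frac{\mb 1(w_i=w_j)}{|\{k\in[L]:w_k=w_i\}|}.
\end{equation}
The denominator lies in $[N]$, so it is nonzero in $\F$. Row $i$ of $\mb P\mb X$ is the output~\eqref{eq:task} for $w_i$, or zero if the slot is unused. Also $\mb P^2=\mb P$.

We give the server several shares, so that all coalitions have the same maximal weight. Put
\[
J=N+T-S=2T+g,\qquad K=\lceil g/2\rceil .
\]
There are $J$ \emph{positions}. Client $n$ holds position $n$, and the server holds the other $T-S$. Thus every coalition holds at most $T$ positions, and
\begin{equation}\label{eq:degree}
2(K+T-1)\le J-1 .
\end{equation}
Since $J+K\le 2N<q$, we can fix distinct points $\alpha_1,\ldots,\alpha_J,\beta_1,\ldots,\beta_K\in\F$.

For all $i,j\in[L]$, the setup gives position $p$ the value at $\alpha_p$ of
\begin{equation}\label{eq:rho}
\rho_{ij}(x)=P_{ij}+r_{ij}(x)\prod_{k\in[K]}(x-\beta_k),
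\end{equation}
where the $r_{ij}$ are independent uniform polynomials of degree less than $T$. To implement it, we use the following result.

\begin{lemma}[\cite{bgw}; see \cite{al} for a full proof]\label{lem:bgw}
Let $2T<J<q$. Suppose that an arithmetic circuit of size $Z$ over $\F$ maps the inputs of $J$ parties to an output for each party. It can be evaluated without error over private channels, using $O(J^2Z)$ symbols, so that the distribution of the joint view of any set of at most $T$ parties depends only on their inputs and outputs.
\end{lemma}

We apply Lemma~\ref{lem:bgw} with the positions as parties. Clients enter their labels as bit strings $(w_{i,l})_l$. The circuit computes
\[
\mb 1(w_i=w_j)=\prod_l\big(1-(w_{i,l}-w_{j,l})^2\big),
\]
and inverts the denominator in~\eqref{eq:P} by raising it to the power $q-2$. Each $r_{ij}$ is the sum of uniform polynomials contributed by all positions. The circuit has size polynomial in $N$, $s$, $\log|\mc U|$ and $\log q$, and it does not involve the embeddings.

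\subsection{Embedding Sharing}

Split the columns of $\mb X$ into $\lceil d/K\rceil$ blocks of $K$ columns, padding with zeros. The following steps are run for each block with fresh coins. Write $X_{j1},\ldots,X_{jK}$ for row $j$ of the block.

To \emph{deal} a polynomial is to give position $p$ its value at $\alpha_p$, for every $p\in[J]$. The owner of slot $j$ deals a uniform polynomial $\varphi_j$ of degree at most $K+T-1$ subject to
\[
\varphi_j(\beta_k)=X_{jk},\qquad k\in[K].
\]

The parties also prepare masks in the space
\[
\mc Z=\{\psi\in\F[x]:\deg\psi<J,\ \psi(\beta_1)=\cdots=\psi(\beta_K)=0\}.
\]
Client $n$ deals two uniform vectors $\zeta_{2n-1},\zeta_{2n}\in\mc Z^s$. The server deals uniform vectors $\xi_1,\ldots,\xi_N\in\mc Z^s$. The masks $\psi_i$ of the $s$ slots of client $m$ are the entries of
\begin{equation}\label{eq:mask}
\xi_m+\sum_{u=1}^{2N}u^{m-1}\zeta_u .
\end{equation}
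Position $p$ can compute $\psi_i(\alpha_p)$ for every slot $i$.

For each polynomial that a client deals, the values at the server's $T-S$ points are jointly uniform. We therefore let the server draw these values and send them to the client in advance. The client then samples the polynomial conditioned on them. This leaves the joint distribution of polynomials and shares unchanged, and the client uploads only $N-1$ values per polynomial.

\subsection{Aggregation Retrieval}

For each slot $i$, define
\begin{equation}\label{eq:Y}
Y_i(x)=\sum_{j\in[L]}\rho_{ij}(x)\varphi_j(x)+\psi_i(x).
\end{equation}
Position $p$ computes $Y_i(\alpha_p)$ from its shares and sends it to the owner of slot $i$. By~\eqref{eq:degree}, $\deg Y_i<J$. The owner interpolates $Y_i$ and obtains
\begin{equation}\label{eq:decode}
Y_i(\beta_k)=\sum_{j\in[L]}P_{ij}X_{jk},\qquad k\in[K],
\end{equation}
which is the current block of row $i$ of $\mb P\mb X$.

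\subsection{Chain Variant for $T=N-1$}\label{sec:chain}

Let $T=N-1$ and $S=0$. Since $\mb P^2=\mb P$, the matrix $\mb I+\mb P$ has inverse $\mb I-\mb P/2$. Put $\mb B_0=\mb I$ and $\mb B_N=\mb I+\mb P$. Let $\mb B_1,\ldots,\mb B_{N-1}$ and $\mb D_n,\mb D'_n$ for $n\in[N]$ be independent and uniform in $\mathrm{GL}_L(\F)$. The setup gives the server all $\mb D_n,\mb D'_n$, and gives client $n$
\begin{equation}\label{eq:chainsetup}
\mb A_n=\mb B_n\mb B_{n-1}^{-1},\qquad
\mb C_n=\mb B_n\mb D_n,\qquad
\mb C'_n=\mb B_n\mb B_N^{-1}\mb D'_n .
\end{equation}
Lemma~\ref{lem:bgw} again applies with a circuit of polynomial size. For each random matrix, every position contributes a uniform invertible matrix and its inverse, and the circuit multiplies the contributions.

A round has four steps.
\begin{enumerate}
\item The server draws independent uniform $\mb Z_n,\mb Z'_n\in\F^{L\times d}$ for $n\in[N]$. It sends client $n$ these two matrices, together with the rows of $\mb Z=\sum_u\mb D_u\mb Z_u$ and $\mb Z'=\sum_u\mb D'_u\mb Z'_u$ at that client's slots.
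\item Every client sends its rows of $\mb W_0=\mb X+\mb Z$ to client $1$.
\item For $n=1,\ldots,N$, client $n$ computes
\begin{equation}\label{eq:chain}
\mb W_n=\mb A_n\mb W_{n-1}-\mb C_n\mb Z_n+\mb C'_n\mb Z'_n ,
\end{equation}
and sends it to client $n+1$ if $n<N$.
\item Client $N$ sends every client its rows of $\mb W_N$.
\end{enumerate}
By induction on $n$,
\begin{equation}\label{eq:chaininv}
\mb W_n=\mb B_n\Big(\mb X+\sum_{u>n}\mb D_u\mb Z_u+\mb B_N^{-1}\sum_{u\le n}\mb D'_u\mb Z'_u\Big).
\end{equation}
Thus $\mb W_N=\mb X+\mb P\mb X+\mb Z'$, and each client obtains its rows of $\mb P\mb X$ by subtraction.

\subsection{Illustrative Example}

Take the instance used in~\cite{secea}: $N=3$, $s=1$, $\mc E_1=\mc E_3=\{e_1\}$ and $\mc E_2=\{e_2\}$. SecEA allows $T=1$ here. We take $T=2$ and $S=0$, so that $K=1$, $J=5$, and the server holds positions $4$ and $5$. The secret matrix is
\[
\mb P=\begin{pmatrix}1/2&0&1/2\\0&1&0\\1/2&0&1/2\end{pmatrix}.
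\]
Choose $\alpha_p=p$ and $\beta_1=0$. Each $\rho_{ij}$ and each $\varphi_j$ is a random polynomial of degree at most two whose constant term is the secret. Two clients, or the server, see two of its values, and these are uniform. Client $1$ computes
\[
5Y_1(1)-10Y_1(2)+10Y_1(3)-5Y_1(4)+Y_1(5)=Y_1(0),
\]
which is one coordinate of $(\mb h_{1,e_1}+\mb h_{3,e_1})/2$.

In the chain variant, the clients send $2$, $6$ and $2$ symbols per coordinate in steps 2, 3 and 4. The amortized load is $10/3$, and the lower bound in~\eqref{eq:main} is $2$.

\begin{Remark}
In this example, clients $1$ and $3$ together cannot tell whether $e_2$ occurs in the system. Under SecEA, it appears in the public union.
\end{Remark}

\section{Theoretical Analysis}

We first state the guarantees of the protocols and the converses. We then account for the remaining costs.

\subsection{Performance and Privacy Guarantees}

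\begin{theorem}\label{thm:ach}
Let $T+S<N$. PerfEA is exact and perfectly private over any number of training rounds. After a setup that is independent of $d$ and of the number of rounds, each client uploads
\[
4(N-1)\,s\,\big\lceil d/\lceil g/2\rceil\big\rceil
\]
symbols per round. For $T=N-1$ and $S=0$, the chain variant has the same guarantees, and the clients upload $(N-1)(N+2)sd$ symbols per round in total.
\end{theorem}

\begin{proof}
Exactness follows from~\eqref{eq:decode} and~\eqref{eq:chaininv}. In each block of PerfEA, a client sends every other client $s$ embedding shares, $2s$ mask shares and $s$ responses. In the chain variant, steps 2, 3 and 4 cost $(N-1)sd$, $(N-1)Nsd$ and $(N-1)sd$ symbols. Privacy is proved in Appendix~\ref{app:ach}.
\end{proof}

\begin{theorem}\label{thm:conv}
If $T+S\ge N$, no exact protocol is $\epsilon$-private with $\epsilon<1/2$. If $T+S<N$, every exact, perfectly private protocol has load at least $(N-1)/g$, and every exact, $\epsilon$-private protocol has load at least
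\[
\frac{N-1}{g}\Big(1-2\epsilon-\frac1{sd}\Big).
\]
Both bounds hold even if only client-to-client messages are counted.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Letting $d\to\infty$ in Theorem~\ref{thm:ach} gives the following.

\begin{corollary}
For all $T+S<N$,
\[
\frac{N-1}{g}\le R^*\le\frac{4(N-1)}{\lceil g/2\rceil}\le\frac{8(N-1)}{g}.
\]
For $T=N-1$ and $S=0$, we have $N-1\le R^*\le N+1-2/N$.
\end{corollary}

Publishing the union and the set sizes would lower the bound $(N-1)/g$ by at most a factor $(s-1)/s$; see Remark~\ref{rem:union}. The proof of Theorem~\ref{thm:conv} does use exactness. It also uses privacy for entities owned only by the coalition, a case that a footnote of~\cite{secea} sets aside. Our last result needs neither.

Call a protocol \emph{$\epsilon$-relaxed} if it errs with probability at most $\epsilon$ on each input and satisfies the $\epsilon$-privacy condition for the following pairs of inputs only: those that also have the same union, and that agree on which of the coalition's entities have an owner outside it. Let $\widetilde R^*$ be obtained from the infimum load of such protocols by taking $\liminf_{d\to\infty}$ and then $\epsilon\to0$.

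\begin{theorem}\label{thm:relaxed}
There is an absolute constant $c>0$ such that, for all $T+S<N$,
\[
\widetilde R^*\ge c\left(\frac Sg+\sqrt{\frac N{N-T}}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:relaxed}. Since $1+S/g=(N-T)/g$, PerfEA remains order-optimal among relaxed protocols whenever $T/N$ is bounded away from $1$.

\subsection{Complexity Analysis}

\noindent{\bf Offline Cost.} The setup evaluates one circuit of size polynomial in $N$, $s$, $\log|\mc U|$ and $\log q$. Each client then stores $O(L^2)$ symbols, and the server stores $O(NL^2)$. Our optimality statements are amortized: they apply once $\tau d$ is large enough to absorb the setup.

\noindent{\bf Online Communication Cost.} A round of PerfEA has two communication steps that depend on the embeddings. A client downloads fewer than $9Ns\lceil d/K\rceil$ symbols, which is of the same order as its upload. The chain variant has $N+2$ steps, and a client downloads $O(Nsd)$ symbols.

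For comparison, let $T<N/2$ and $S=0$. Then $K>N/4$, so a PerfEA client uploads fewer than $16sd+4Ns$ symbols. A SecEA client uploads $(N-1)M(d+1)/(\lceil N/2\rceil-T)$ symbols of embedding shares, in addition to queries and ciphertexts. For $T=\lceil N/2\rceil-1$ and $d\ge N$, the saving is a factor $\Omega(NM/s)$. This is $\Omega(N^2)$ when $M=\Omega(Ns)$.

\noindent{\bf Online Computation Cost.} Each position performs $O(L^2\lceil d/K\rceil)$ field operations per round. In the chain variant, a client performs $O(L^2d)$ and the server $O(NL^2d)$. Neither protocol uses homomorphic encryption. When $M$ is much smaller than $L$, these counts and the storage can exceed those of SecEA.

\section{Conclusion}

We determined the amortized communication load of perfectly private embedding aggregation within a factor of $8$ for every feasible pair of thresholds, and within an additive $2$ when all but one client may collude. The exact load remains open. So does its order for relaxed protocols when $T=N-o(N)$. Our converses do not apply to protocols with only computational privacy.

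\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Fix a coalition, and let $\mc Q$ be its set of positions, so that $|\mc Q|\le T$. We show that its view can be sampled from its inputs and outputs.

We may assume that a trusted party performs the setup. Indeed, fix all labels and all random contributions. By Lemma~\ref{lem:bgw}, the coalition's view of the setup can be sampled from its own labels, contributions and setup outputs. Later messages depend on the setup only through its outputs. Finally, some position is honest, so the combined random polynomials or matrices are uniform and independent of the coalition's contributions. The next two lemmas therefore complete the proof.

\begin{lemma}
With a trusted setup, PerfEA is perfectly private.
\end{lemma}

\begin{proof}
The values $(r_{ij}(\alpha_p))_{p\in\mc Q}$ are jointly uniform, and $\prod_k(\alpha_p-\beta_k)\ne0$. By~\eqref{eq:rho}, the coalition's setup shares are uniform for every $\mb P$.

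Condition on all the $\rho_{ij}$ and on everything in earlier blocks and rounds. The coalition's view of the current block has two parts.

The first part consists of the polynomials it deals and the values at $\alpha_p$, $p\in\mc Q$, of the honest parties' polynomials. These values are independent and uniform, because each polynomial has at least $K+T$ coefficients and is constrained only at the $K$ points $\beta_k$. So this part can be sampled from the coalition's embeddings.

The second part consists of the polynomials $Y_i$ for the coalition's slots. Condition also on the first part and on all the $\varphi_j$, and let
\[
\mc Z_{\mc Q}=\{\psi\in\mc Z:\psi(\alpha_p)=0\text{ for all }p\in\mc Q\}.
\]
The mask vectors dealt by honest parties are now independent, each uniform on a coset of $\mc Z_{\mc Q}^s$. Their coefficients in~\eqref{eq:mask} form a matrix with $N$ rows, and this matrix has rank $N$. If the server is honest, it contains the identity matrix. Otherwise it contains at least $2(N-S)>N$ distinct Vandermonde columns, since $2S\le T+S<N$. Hence $(\psi_i)_{i\in[L]}$ is uniform on a coset of $\mc Z_{\mc Q}^L$.

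By~\eqref{eq:Y}, the $Y_i$ are then independent. Each is uniform among the polynomials of degree less than $J$ with given values at the $\beta_k$ and at the $\alpha_p$, $p\in\mc Q$. For a slot of the coalition, the values at the $\beta_k$ are outputs, by~\eqref{eq:decode}. The values at the $\alpha_p$ are computed from the setup shares and the first part. Thus the second part can also be sampled from what the coalition knows. Induction over blocks and rounds finishes the proof.
\end{proof}

\begin{lemma}
With a trusted setup, the chain variant is perfectly private for $T=N-1$ and $S=0$.
\end{lemma}

\begin{proof}
The server receives only the matrices $\mb D_n,\mb D'_n$, whose distribution does not depend on the inputs.

Let $\mc T\subsetneq[N]$ be a coalition of clients. The tuple $(\mb A_n)_{n\in[N]}$ is uniform subject to $\mb A_N\cdots\mb A_1=\mb I+\mb P$, so any $N-1$ of its entries are independent and uniform in $\mathrm{GL}_L(\F)$. Given all the $\mb B_n$, the matrices $\mb C_n,\mb C'_n$ are independent and uniform in $\mathrm{GL}_L(\F)$. Thus the distribution of the coalition's setup outputs does not depend on $\mb P$.

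Condition on all setup matrices, on earlier rounds, and on the uniform matrices $(\mb Z_n,\mb Z'_n)_{n\in\mc T}$. We sample all of $\mb W_0,\ldots,\mb W_N$ in order.
\begin{itemize}
\item $\mb W_0$ is uniform, because it contains the term $\mb D_n\mb Z_n$ for an honest $n$.
\item For $n\notin\mc T$, the matrix $\mb W_n$ is uniform given its predecessors. Indeed, $\mb C'_n$ is invertible, and $\mb Z'_n$ is independent of $(\mb W_0,\ldots,\mb W_{n-1},\mb Z_n)$.
\item For $n\in\mc T$, the matrix $\mb W_n$ is computed by~\eqref{eq:chain}.
\end{itemize}
The only other messages the coalition receives are its rows of $\mb Z=\mb W_0-\mb X$ and $\mb Z'=\mb W_N-\mb X-\mb P\mb X$. These are determined by the sampled matrices and by its inputs and outputs.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We use two standard facts. The first is continuity of conditional entropy. If $(X,Y)$ and $(X',Y')$ are within total variation distance $\epsilon$, with $X,X'\in\F^k$, then
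\begin{equation}\label{eq:cont}
|H(X|Y)-H(X'|Y')|\le\epsilon k+1 .
\end{equation}
To see this, couple the pairs optimally and let $E$ indicate that they differ. Then
\[
H(X|Y)\le1+\epsilon k+\Pr[E=0]\,H(X'|Y',E=0)\le 1+\epsilon k+H(X'|Y').
\]

The second is the rectangle property. The \emph{cut transcript} of a set of parties is the list of messages between the set and its complement. Say that the inputs and coins of one side \emph{fit} a list $t$ if that side, when given the incoming messages in $t$, sends the outgoing messages in $t$. By induction on the messages, an execution has cut transcript $t$ exactly when both sides fit $t$. In that case, each side's view is a function of $t$ and of its own inputs and coins. In particular, if the two sides have independent inputs, their views are independent given the cut transcript.

Fix pairwise disjoint entity sets of size $s$, and write $\mb x_e$ for the embedding of $e$ at its owner. On such inputs, every client's output equals its input.

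\begin{lemma}\label{lem:cut}
Let the protocol be exact and $\epsilon$-private. Let $\mc A$ be a set of $T$ clients, and let $e$ be an entity owned in $\mc A$. There is a function $f_e$ of the cut transcript of $\mc A$ with the following property. For all embeddings, $f_e$ always returns either $\mb x_e$ or $\bot$, and it returns $\mb x_e$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Fix a client $v\notin\mc A$. For $\mb h\in\F^d$, define an input $y(\mb h)$ for the clients outside $\mc A$. They keep their entity sets and use zero embeddings, except that $v$ replaces one fixed entity by $e$, with embedding $\mb h$. Call $\mb h$ \emph{compatible} with $t$ if $y(\mb h)$ fits $t$ for some coins of the parties outside $\mc A$. Let $f_e(t)$ be the compatible value if there is exactly one, and $\bot$ otherwise.

Suppose that $t$ arises in an actual execution and that $\mb h$ is compatible with it. By the rectangle property, some execution with outside input $y(\mb h)$ gives $\mc A$ the same view. The owner of $e$ in $\mc A$ outputs $\mb x_e$ in the first execution and $(\mb x_e+\mb h)/2$ in the second. These outputs are equal, so $\mb h=\mb x_e$.

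With outside input $y(\mb x_e)$, the value $\mb x_e$ is always compatible with the cut transcript. This input gives $\mc A$ the same outputs as the actual one. By privacy, $\mb x_e$ is compatible with probability at least $1-\epsilon$ in the actual execution.
\end{proof}

\noindent{\bf Impossibility for $T+S\ge N$.} The server and the $N-T\le S$ clients outside $\mc A$ form a coalition, and it sees the cut transcript of $\mc A$. Take two inputs that differ only in $\mb x_e$. They give this coalition the same inputs and outputs. By Lemma~\ref{lem:cut}, $f_e$ returns the first value with probability at least $1-\epsilon$ on the first input, and never on the second. Hence $\epsilon\ge1-\epsilon$.

\smallskip
\noindent{\bf Reduction to key agreement.} Now let $g\ge1$ and $\sigma=sd$. Fix a set $\mc B$ of $S$ clients, and put $\mc V=[N]\setminus\mc B$ and $\nu=|\mc V|=T+g$. Give $\mc B$ zero embeddings. Give the clients $v\in\mc V$ independent uniform embeddings $X_v\in\F^\sigma$. Let $\Lambda_{\mc V}$ be the total length of the messages with both ends in $\mc V$.

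For the analysis only, attach an independent uniform one-time pad to each of these messages. For $v\in\mc V$, let $\Omega_v$ consist of $X_v$, the coins of $v$, and the pads of all messages that $v$ sends or receives. Define $F=(F_0,F_1,\ldots)$ as follows. The entry $F_0$ consists of the coins of $\mc B\cup\{0\}$. For $t\ge1$, the entry $F_t$ is the $t$th message sent by a member of $\mc V$. It is padded if its receiver is in $\mc V$, and in the clear otherwise. Let $v(t)$ be its sender.

Every message sent by $\mc B\cup\{0\}$ is a function of the earlier entries of $F$. Therefore $F_t$ is a function of $(\Omega_{v(t)},F_{<t})$.

The padded entries are uniform and independent of the original execution. The other entries are in the view of the coalition $\mc B\cup\{0\}$, whose inputs and outputs are constant. By privacy and~\eqref{eq:cont},
\begin{equation}\label{eq:secret}
H(X_{\mc V}|F)\ge(1-\epsilon)\nu\sigma-\eta,
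\end{equation}
where $\eta=0$ if $\epsilon=0$, and $\eta=1$ otherwise.

Split $\mc V$ into sets $\mc A$ and $\mc G$ of sizes $T$ and $g$. The pair $(F,\Omega_{\mc G})$ determines the cut transcript of $\mc A$. By Lemma~\ref{lem:cut}, each of the $Ts$ embeddings of $\mc A$ has entropy at most $\epsilon d$ given this transcript. So
\begin{equation}\label{eq:recover}
H(X_{\mc A}|F,\Omega_{\mc G})\le\epsilon T\sigma .
\end{equation}
Thus $X_{\mc V}$ acts as a secret key that any $g$ members of $\mc V$ can recover.

\smallskip
\noindent{\bf Entropy count.} Following~\cite{cn}, define for $v\in\mc V$
\[
\mu_v=\sum_{t\ge1:\,v(t)=v}H(F_t|F_{<t})+H(\Omega_v|F,X_{\mc V},\Omega_{<v}),
\]
where $\Omega_{<v}=(\Omega_u)_{u\in\mc V,\,u<v}$. The variable $F_0$ is independent of $\Omega_{\mc V}$, and together they determine $F$ and $X_{\mc V}$. The chain rule gives
\begin{equation}\label{eq:sum}
\sum_{v\in\mc V}\mu_v=H(\Omega_{\mc V})-H(X_{\mc V}|F).
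\end{equation}
For every split $(\mc A,\mc G)$, it also gives
\begin{align}
H(\Omega_{\mc A}|\Omega_{\mc G})
&=\sum_{t\ge1}H(F_t|F_{<t},\Omega_{\mc G})+H(X_{\mc A}|F,\Omega_{\mc G})+H(\Omega_{\mc A}|F,X_{\mc V},\Omega_{\mc G})\notag\\
&\le\sum_{v\in\mc A}\mu_v+\epsilon T\sigma .\label{eq:split}
\end{align}
For the inequality, the terms with $v(t)\in\mc G$ vanish, and the middle term is bounded by~\eqref{eq:recover}. We expand the last term over $v\in\mc A$ in increasing order, and drop the extra conditioning in the remaining terms.

Let $\theta$ be the total entropy of the embeddings and coins of $\mc V$, so that $H(\Omega_{\mc V})=\theta+\Lambda_{\mc V}$. The left side of~\eqref{eq:split} is the entropy of the embeddings and coins of $\mc A$, plus the length of the pads with both ends in $\mc A$. Averaging~\eqref{eq:split} over all splits and using~\eqref{eq:sum}, we get
\[
\frac T\nu\,\theta+\frac{T(T-1)}{\nu(\nu-1)}\Lambda_{\mc V}
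\le\frac T\nu\big(\theta+\Lambda_{\mc V}-H(X_{\mc V}|F)\big)+\epsilon T\sigma .
\]
Since $\nu-T=g$, this inequality and~\eqref{eq:secret} yield
\[
\frac{g}{\nu-1}\Lambda_{\mc V}\ge(1-2\epsilon)\nu\sigma-\eta .
\]

Finally, let $\Lambda$ be the total length of all client-to-client messages. The average of $\Lambda_{\mc V}$ over the choice of $\mc B$ is $\frac{\nu(\nu-1)}{N(N-1)}\Lambda$. Therefore
\[
\frac{\Lambda}{N\sigma}\ge\frac{N-1}{g}\Big(1-2\epsilon-\frac{\eta}{\nu\sigma}\Big),
\]
which proves both bounds.\hfill$\square$

\begin{Remark}\label{rem:union}
Suppose that the union and the set sizes are public, and that $s\ge2$. Give each client $s-1$ entities of its own and one common entity $e_0$ with embedding zero. In Lemma~\ref{lem:cut}, let $v$ replace $e_0$. All inputs compared in the proof then have the same union and the same sizes, and the average at $e_0$ is always zero. The argument goes through with $\sigma=(s-1)d$.
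\end{Remark}

\section{Proof of Theorem~\ref{thm:relaxed}}\label{app:relaxed}

Consider an $\epsilon$-relaxed protocol with load $R$, and put $\sigma=sd$. We write $\delta$ for any quantity bounded by $c_N(\epsilon\sigma+1)$, where $c_N$ depends only on $N$. After division by $\sigma$, such terms vanish in the limit that defines $\widetilde R^*$.

A \emph{matching input} has distinct clients $a_1,b_1,\ldots,a_m,b_m$ and $m$ disjoint groups of $s$ entities. Group $j$ is held by $a_j$ with independent uniform embeddings $X_j\in\F^\sigma$, and by $b_j$ with zero embeddings. The other clients hold nothing. Given one such idle client $v$, the \emph{$j$th moved input} transfers the data of $b_j$ to $v$. We use two observations.
\begin{enumerate}
\item[(a)] Suppose that a coalition of clients contains every $a_i$, but neither $b_j$ nor $v$. Relaxed privacy applies to the matching input and the $j$th moved input. So, by~\eqref{eq:cont}, the entropy of $X_j$ given any part of the coalition's view differs by at most $\delta$ between them.
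\item[(b)] Suppose that a set of parties contains $b_1,\ldots,b_k$ and no $a_i$. On the matching input, $X_{[k]}$ has entropy at most $\delta$ given the set's cut transcript. Indeed, the set's view is independent of $X_{[k]}$ given this transcript. Since $b_j$ must output $X_j/2$, Fano's inequality applies.
\end{enumerate}

\noindent{\bf The bound $\widetilde R^*\ge1$.} Take $m=1$. The output of $b_1$ is a function of the messages sent by $a_1$ and of the other parties' coins. These coins are independent of $X_1$, so $a_1$ sends at least $\sigma-\delta$ symbols by Fano's inequality. Any client can play the role of $a_1$.

\smallskip
\noindent{\bf The bound $\widetilde R^*\ge S/(2g)$.} Assume $S\ge1$. Partition the clients into $\mc A,\mc B,\mc G$ of sizes $T,S,g$. Take $m=S$, all $a_j\in\mc A$, $\mc B=\{b_1,\ldots,b_S\}$ and $v\in\mc G$. Let $\Gamma$ be the messages between $\mc A$ and $\mc B\cup\{0\}$.

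On the $j$th moved input, privacy against $\mc B\cup\{0\}$ gives $H(X_j|\Gamma,X_{[S]\setminus\{j\}})\ge\sigma-\delta$. By (a), applied to $\mc A$, the same holds on the matching input. There,
\[
H(X_{[S]}|\Gamma)\ge\sum_{j\in[S]}H(X_j|\Gamma,X_{[S]\setminus\{j\}})\ge S\sigma-\delta .
\]
By (b), applied to $\mc B\cup\mc G\cup\{0\}$, the messages between $\mc A$ and $\mc G$ have total length at least $S\sigma-\delta$. In a random partition, a given link joins $\mc A$ and $\mc G$ with probability $\frac{2Tg}{N(N-1)}$. Hence
\[
\widetilde R^*\ge\frac{(N-1)S}{2Tg}\ge\frac S{2g}.
\]

\noindent{\bf The square-root bound.} Put $u=\max\{N-T,2\}$ and $m=\lfloor N/4\rfloor$. If $u>m/2$, then $N/(N-T)$ is bounded by an absolute constant, and the first bound suffices. Otherwise let $k=\lfloor\sqrt{um/2}\rfloor$, so that $2\le k\le m/2$.

Choose uniformly at random the clients $a_j,b_j$, the entity groups, a set $\mc G$ of $u-1$ idle clients, and $v\in\mc G$. All entropies below are computed for fixed choices and then averaged. The client-to-client links at a uniformly random client have expected total length at most $2R\sigma$.

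Let $\mc J=\{b_1,\ldots,b_k\}$, and let $\Gamma$ be the messages between $\mc J\cup\{0\}$ and $[N]\setminus(\mc J\cup\mc G)$. The cut transcript of $\mc J\cup\mc G\cup\{0\}$ consists of $\Gamma$ and of messages on client-to-client links at $\mc G$. So (b) gives, on the matching input,
\begin{equation}\label{eq:upper}
H(X_{[k]}|\Gamma)\le2uR\sigma+\delta .
\end{equation}

Fix $j\in[k]$ and consider the $j$th moved input. Let $\Gamma'$ consist of the server's view and the messages on all client-to-client links at $\mc J$. Then $\Gamma'$ determines $\Gamma$. Put $\mc I=\{j,k+1,\ldots,m\}$. By independence of the $X_i$ and privacy against the server,
\[
\sum_{i\in\mc I}I(X_i;\Gamma'|X_{[k]\setminus\{j\}})\le I(X_{\mc I};\Gamma'|X_{[k]\setminus\{j\}})\le2kR\sigma+\delta .
\]
On this input, the groups indexed by $\mc I$ and their pairs of owners are exchangeable given $\mc J$ and the other groups and pairs. The definition of $\Gamma'$ does not involve $\mc G$. The terms on the left therefore have equal averages. Since $|\mc I|\ge m/2$,
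\begin{equation}\label{eq:lower}
H(X_j|\Gamma,X_{[k]\setminus\{j\}})\ge\sigma-4kR\sigma/m-\delta .
\end{equation}

The coalition $[N]\setminus(\mc G\cup\{b_j\})$ has $N-u\le T$ members, and it sees $\Gamma$ and all the $X_i$. By (a), inequality~\eqref{eq:lower} also holds on the matching input. Summing over $j\in[k]$ and comparing with~\eqref{eq:upper}, we obtain
\[
k\sigma\le(2u+4k^2/m)R\sigma+\delta\le4uR\sigma+\delta .
\]
Thus $\widetilde R^*\ge k/(4u)=\Omega\big(\sqrt{N/(N-T)}\big)$. Together with the bound $S/(2g)$, this proves the theorem.\hfill$\square$

\end{document}
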